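# Multi-Armed Bandits and Quantum Oracles with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchholz, Kübler and Schölkopf showed that querying the arms of a bandit in superposition does not help to find the best arm if the rewards are redrawn after every query. We study how far this extends to independent arms whose rewards are correlated in time. If each reward is redrawn with probability $\gamma$ per query and the means are bounded away from 0 and 1, then $\Omega(\gamma H)$ queries are needed, where $H$ is the classical complexity. This is tight on their family of hard instances, whose base means are known, once the number of arms is large. Short memory alone does not exclude a speedup. If rewards are redrawn after every *second* query, one arm that exceeds the known common mean of the others by a fixed gap can be found among $N$ arms with $O(N^{2/3})$ queries. More generally, let rewards come in independent blocks of fixed length with known laws, where one exceptional arm can produce every block that the others can. Then finding that arm takes either $\Theta(N)$ or $O(N^{2/3})$ queries, and a finite combinatorial test decides which.

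## 1 Introduction

Quantum search is sensitive to randomness in the oracle. Regev and Schiff [1] proved that Grover's speedup disappears if each call fails independently with constant probability. Rosmanis [2] obtained the bound $\Omega(pN)$ for search under independent dephasing or depolarizing noise of rate $p$. Agarwal, Rao and Song [3] treat more general functions and noise rates that vary in time.

In a multi-armed bandit the randomness is part of the problem. Each of $N$ arms returns random rewards, and we want the arm with the largest mean. The classical cost is governed by the sum $H$ of the inverse squared gaps [4, 5]. With coherent access to the randomness, $\tilde O(\sqrt H)$ queries suffice [6]. Buchholz, Kübler and Schölkopf [7] considered an oracle that accepts superpositions of arms but keeps its randomness hidden. They showed that $\Omega(H)$ queries are necessary when the hidden state is drawn afresh for each call. They motivate this assumption by a hidden system with sufficiently mixing dynamics.

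We ask how much mixing their theorem needs. Grover's particular algorithm has been studied under noise with memory [8], and there are precision bounds for metrology under correlated noise [9]. We know of no tight query bounds for bandits with such rewards.

We give two answers. If each arm is a two-state Markov chain with relaxation time $1/\gamma$, the speedup is at most of order $1/\gamma$, and on the instances of [7] with many arms it is attained. The lower bound has a short proof, and $\gamma=1$ recovers the main theorem of [7] up to the constant. In contrast, the theorem fails by a polynomial factor if each reward lasts for exactly two queries. We then classify the block-independent reward processes, under a support condition, for which this happens.

Section 2 states the results and Section 3 explains the methods. Complete proofs are in the appendices.

## 2 Setting and Main Results

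### 2.1 Quantum bandits with memory

Let $X_1,X_2,\ldots\in\{0,1\}^N$ be random reward vectors. The $t$-th oracle call applies
$$|i\rangle|c\rangle\mapsto|i\rangle|c\oplus X_t^i\rangle .$$
Operations between calls are arbitrary and free, and we count the worst-case number $T$ of calls. The algorithm has no other access to the rewards. Throughout, the sequences $(X^i_t)_{t\ge1}$ of different arms are independent. The one-time oracle of [7] is the case where they are also i.i.d. in $t$.

We use the hard instances of [7], which go back to [5]. Fix $p_0>p_1>p_2\ge\dots\ge p_N$. Let $\mathbf p^0=(p_1,\dots,p_N)$, and obtain $\mathbf p^i$ from it by raising the $i$-th mean to $p_0$. Arm 1 is best for $\mathbf p^0$, and arm $i$ is best for $\mathbf p^i$. Put
$$\Delta_i=p_0-p_i,\qquad H=\sum_{i\ge2}\Delta_i^{-2}.$$

### 2.2 Models and main results

#### 2.2.1 Markov rewards

An arm of mean $p$ starts with a $\mathrm{Ber}(p)$ reward. After each call, the reward is redrawn from $\mathrm{Ber}(p)$ with probability $\gamma\in(0,1]$ and is kept otherwise. The algorithm is not told when this happens.

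**Theorem 1.** *Let $\delta<1/2$ and $p_0,\dots,p_N\in[\eta,1-\eta]$. An algorithm for Markov rewards that finds the best arm with probability at least $1-\delta$ for each of $\mathbf p^0,\dots,\mathbf p^N$ needs*
$$T\ \ge\ \frac{(1-2\delta)^2\eta^4}{50}\,\gamma H .$$

**Theorem 2.** *Given $\delta>0$, $\gamma$ and $p_0,\dots,p_N$, the same task can be solved with*
$$T\le C(\delta)\,\gamma H+C'(\delta,\gamma,\Delta_2)\,N^{2/3}\log N .$$

Since $H\ge N-1$, the complexity is $\Theta(\gamma H)$ once $N$ is large in terms of $\delta,\gamma,\Delta_2$. The implied constants depend only on $\delta$ and $\eta$.

#### 2.2.2 Repeated rewards

Now let $X_{2t-1}=X_{2t}$, with independent Bernoulli draws for different $t$. Each single call, averaged over the rewards, is the channel of [7]. Rewards two or more steps apart are independent.

**Theorem 3.** *Suppose one arm has mean $p+\Delta$ and all others have mean $p$, where $p$ and $\Delta>0$ are known and $N\ge\Delta^{-4}$. With repeated rewards, the best arm can be found with probability $2/3$ using $O\big((N/\Delta^2)^{2/3}\big)$ calls.*

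The algorithm for reusable oracles in [7] does not apply here. It computes an empirical mean from many samples and then returns to each of them to uncompute.

#### 2.2.3 Block rewards

Fix a block length $k$ and known laws $\mu\ne\nu$ on $\{0,1\}^k$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$. The rewards of each arm form a sequence of i.i.d. blocks, starting at the first call. One unknown arm has block law $\nu$ and the others have law $\mu$. We want to find that arm with probability $2/3$.

For $0\le t\le k$ define equivalence relations $\sim$ on $\{0,1\}^t$. They are the smallest ones satisfying the following rules, where $u,u'$ are strings of equal length, $x,x'$ are bits and $\bar x=1-x$.

- **(F1)** All strings in $\operatorname{supp}\nu$ are equivalent.
- **(F2)** $u\sim u'$ if and only if $u0\sim u'0$.
- **(F3)** If $ux\sim u'x'$, then $u\bar x\sim u'\bar x'$.

Call $(\mu,\nu)$ *balanced* if, for every $t$, the class of the first $t$ bits of a block has the same distribution under $\mu$ and $\nu$.

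**Theorem 4.** *If $(\mu,\nu)$ is balanced, the query complexity is $\Theta(N)$. Otherwise it is $O(N^{2/3})$. The constants depend on $k,\mu,\nu$.*

### 2.3 Comparison of settings

| Rewards | Classical | Quantum |
|---|---|---|
| Independent | $\Omega(H)$ | $\Omega(H)$ [7] |
| Markov, many arms | $\Omega(H)$ | $\Theta(\gamma H)$ |
| Repeated, $N\ge\Delta^{-4}$ | $\Omega(N/\Delta^2)$ | $O((N/\Delta^2)^{2/3})$ |
| Balanced blocks | $\Theta(N)$ | $\Theta(N)$ |
| Unbalanced blocks | $\Theta(N)$ | $O(N^{2/3})$ |

*Table 1: Bounds for the instances above. In the first three rows the means are bounded away from 0 and 1.*

Markov and repeated rewards do not help a classical algorithm, because it can simulate them from independent pulls by repeating values itself.

If $\nu$ has full support, there is one class of each length, so the pair is balanced. For $k=1$ this gives the linear bounds of [1] and [7] at fixed parameters.

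Redundancy in the rewards is not enough for a speedup. Let $x,y$ be i.i.d. bits whose mean lies in $(0,1)$ and differs between $\mu$ and $\nu$.

- For blocks $(x,y,x\wedge y)$, rule (F2) gives $00\sim01\sim10$ and $0\sim1$, and (F3) gives $00\sim11$. The pair is balanced.
- For blocks $(x,x)$ or $(x,y,x\oplus y)$, the relation "equal parity" satisfies (F1)–(F3). Hence $0\not\sim1$, and the pair is unbalanced.

## 3 Proof techniques and overview

Let $P_i=|i\rangle\langle i|\otimes|-\rangle\langle-|$. The $t$-th call is $\prod_i(1-2P_i)^{X_t^i}$, and $\sum_iP_i\le1$.

For the lower bounds we fix an arm $i$, condition on the rewards of all other arms, and defer all measurements. Dropping the index $i$, the algorithm becomes
$$\psi_{t+1}=U_tO^{X_t}\psi_t,\qquad O=1-2P,\qquad 1\le t\le T, \tag{1}$$
with fixed unitaries $U_t$ and a fixed unit vector $\psi_1$. We write $\langle A\rangle_t=\langle\psi_t,A\psi_t\rangle$.

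### 3.1 Harmonic means of observables

The proof in [7] follows the fidelity of two mixed states forward in time. We use the dual view suggested by Alberti's formula $F(\rho,\sigma)=\inf_{Y>0}\operatorname{tr}(\rho Y)\operatorname{tr}(\sigma Y^{-1})$ [10], and propagate $Y$ backward by harmonic means.

**Proposition 1.** *In (1), let $\mathbb E_p$ and $\mathbb E_q$ refer to Markov rewards with means $p<q$ in $[\eta,1-\eta]$. For every operator $1\le Y\le2$,*
$$\frac1{\mathbb E_q\langle Y^{-1}\rangle_{T+1}}\le\mathbb E_p\langle Y\rangle_{T+1}+\frac{25(q-p)^2}{\gamma\eta^4}\sum_{t=1}^T\mathbb E_p\|P\psi_t\|^2 .$$

The gap between the arithmetic and harmonic mean plays the role that the loss of purity plays in [7]. The query weight is measured only under $p$, which lets us sum over the arms.

### 3.2 Search with pairs of queries

All three quantum algorithms use one primitive. A *pointer* register has the orthonormal basis $|1\rangle,\dots,|n\rangle,|\mathrm{in}\rangle,|\mathrm{idle}\rangle,|\mathrm{lost}\rangle,|\mathrm{out}\rangle$. For $\alpha\in(0,1]$ put
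$$|u\rangle=\frac\alpha{\sqrt n}\sum_j|j\rangle+\sqrt{1-\alpha^2}\,|\mathrm{lost}\rangle,\qquad|r\rangle=|\mathrm{in}\rangle-|u\rangle,\qquad R=1-|r\rangle\langle r| .$$
The reflection $R$ exchanges $|\mathrm{in}\rangle$ and $|u\rangle$. A *round* applies $Z'RZ$ to the pointer. Here $Z$ and $Z'$ multiply $|j\rangle$ by random signs $Z_j$ and $Z_j'$, and fix the other four basis vectors. The pairs $(Z_j,Z_j')$ are independent over $j$ and i.i.d. over rounds.

**Proposition 2.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Suppose that $\mathbb P(Z_j\neq Z_j')\le h$ for all $j$. Suppose that $\mathbb EZ_i=\mathbb EZ_i'\ge\theta>0$ for one unknown $i$, and that all other signs have mean zero. Put $B=n/(\alpha\theta)^2$. Then*
$$O\big(hB+B^{2/3}+B/n\big)$$
*rounds suffice to produce a list of $O(B^{1/3})$ indices that contains $i$ with probability at least $1/60$.*

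The algorithm stores a superposition of *sets* of arms, as in Ambainis's quantum walk [11]. Each round adds arm $j$ to the set with an amplitude proportional to $Z'_j$. For the exceptional arm these amplitudes accumulate. Other arms enter at random, but their entry reveals almost nothing about whether the exceptional arm is present.

For fixed $\alpha,\theta$, with $h=0$ and room for $K$ arms, the signal per round is of order $1/\sqrt{nK}$. The loss of coherence is of order $1/K^2$. These balance at $K\approx n^{1/3}$.

### 3.3 Folding

Rules (F1)–(F3) adapt Stallings folding [12] to oracles that are involutions. Suppose a quantum state ends a block with no record of which string in $\operatorname{supp}\nu$ occurred. By unitarity, it can then depend during the block only on the class of the prefix read so far. A quantitative version of this gives the lower bound in Theorem 4.

Conversely, the class can be computed reversibly, and the rest of the block erases it. This supplies the rounds for Proposition 2.

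## 4 Discussion

For the processes studied here, the length of the memory does not decide whether a polynomial speedup exists. A Markov arm with any fixed relaxation time allows only a constant factor. A memory of one step allows the exponent $2/3$, because the algorithm can read something informative about an arm and later erase it with certainty.

Several questions are not settled here. We do not show that $2/3$ is optimal. Our algorithms use the known law of the ordinary arms, and Theorem 2 matches Theorem 1 only for large $N$. Finally, Theorem 1 uses the independence of the arms, so it does not cover a hidden state that redraws all rewards at common random times.

## A Overview of the Appendix and Auxiliary Facts

Appendix B proves Proposition 1 and Theorem 1. Appendix C proves Proposition 2, Appendix D deduces Theorems 2 and 3, and Appendix E proves Theorem 4. We use three standard facts.

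**Harmonic means.** For positive definite $Y^0,Y^1$ and $r\in[0,1]$, let $\mathsf H_r=((1-r)(Y^0)^{-1}+r(Y^1)^{-1})^{-1}$ and $D=Y^1-Y^0$. Then
$$\mathsf H_r=Y^0+rD-G_r,\qquad G_r=r(1-r)\,D\,\big(rY^0+(1-r)Y^1\big)^{-1}D. \tag{2}$$
Indeed, congruence by $(Y^0)^{-1/2}$ reduces this to an identity for scalars. If $1\le Y^0,Y^1\le2$, it follows that
$$1\le\mathsf H_r\le2,\qquad G_r\ge\tfrac12r(1-r)D^2,\qquad\|G_r\psi\|\le\tfrac14\|D\psi\| . \tag{3}$$

**Phase kickback.** Let $\pi_j$ be known Hermitian unitaries on a work register. One call implements $\sum_j|j\rangle\langle j|\otimes\pi_j^{X_t^j}$. To do so, coherently set the reward qubit to $|-\rangle$ on the $(-1)$-eigenspace of $\pi_j$ and to $|+\rangle$ elsewhere, call the oracle, and undo the preparation.

**Median elimination** [4]. Among $n$ arms with i.i.d. rewards in $[0,1]$, an arm within $\varepsilon$ of the best mean can be found with probability $1-\delta$ using $O(n\varepsilon^{-2}\log(1/\delta))$ classical pulls.

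## B Proof of Theorem 1

*Proof of Proposition 1.* Put $\Delta=q-p$ and $r_x=(1-\gamma)x+\gamma q$. Given $X_t=x$, the probability of $X_{t+1}=1$ is $r_x$ under $q$ and $r_x-\gamma\Delta$ under $p$.

**Backward recursion.** Set $Y^0_{T+1}=Y^1_{T+1}=Y$. For $t=T,\dots,1$ define
$$W_t^x=U_t^\dagger\,\mathsf H_{r_x}(Y^0_{t+1},Y^1_{t+1})\,U_t,\qquad Y_t^x=O^xW_t^xO^x .$$
All these operators lie between 1 and 2. Let $D_t=Y_t^1-Y_t^0$, and let $G_t^x$ be the operator $G_{r_x}$ of (2) for the pair $(Y_t^0,Y_t^1)$. Since $r_x(1-r_x)\ge\gamma q(1-q)\ge\gamma\eta/2$, we have
$$G_t^x\ge\tfrac14\gamma\eta\, D_t^2. \tag{4}$$

By construction, $\mathbb E_q\langle(Y_t^{X_t})^{-1}\rangle_t$ does not depend on $t$. Hence $\mathbb E_q\langle Y^{-1}\rangle_{T+1}=\langle\mathsf H_q(Y_1^0,Y_1^1)^{-1}\rangle_1$, and Jensen's inequality gives
$$1/\mathbb E_q\langle Y^{-1}\rangle_{T+1}\le\langle\mathsf H_q(Y_1^0,Y_1^1)\rangle_1 . \tag{5}$$

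**A potential.** From now on all expectations are under $p$. Define
$$\Phi_t=\mathbb E\langle Y_t^{X_t}\rangle_t,\qquad e_t=\mathbb E[\langle D_t\rangle_t\mid X_t=0],$$
$$d_t^2=\mathbb E\|D_t\psi_t\|^2,\qquad m_t^2=\mathbb E\|P\psi_t\|^2 .$$
The potential is $\Psi_t=\Phi_t+\Delta e_t$. Since $D_{T+1}=0$, we have $\Psi_{T+1}=\mathbb E\langle Y\rangle_{T+1}$. Since $\psi_1$ is fixed, (2) and (3) give
$$\langle\mathsf H_q(Y_1^0,Y_1^1)\rangle_1\le\Psi_1-\tfrac14\gamma\eta^2d_1^2. \tag{6}$$

Next we compare consecutive times. From (1), (2) and the transition probabilities,
$$\Phi_t=\Phi_{t+1}+\gamma\Delta\,\mathbb E\langle D_{t+1}\rangle_{t+1}-\mathbb E\langle G_{t+1}^{X_t}\rangle_{t+1}. \tag{7}$$
With $C_t=OW_t^1O-W_t^1$, equation (2) also gives
$$D_t=C_t+U_t^\dagger\big[(1-\gamma)D_{t+1}+G^0_{t+1}-G^1_{t+1}\big]U_t . \tag{8}$$
On the event $X_t=0$ we have $\psi_{t+1}=U_t\psi_t$. Moreover, every function $f$ of $X_1,\dots,X_t$ satisfies
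$$\mathbb E[f\mid X_{t+1}=0]=(1-\gamma)\mathbb E[f\mid X_t=0]+\gamma\mathbb Ef .$$
Applying this to $f=\langle D_{t+1}\rangle_{t+1}$, we obtain from (8)
$$e_t=e_{t+1}-\gamma\mathbb E\langle D_{t+1}\rangle_{t+1}+\mathbb E\big[\langle C_t\rangle_t+\langle G^0_{t+1}-G^1_{t+1}\rangle_{t+1}\mid X_t=0\big]. \tag{9}$$

Add $\Delta$ times (9) to (7). The terms containing $\mathbb E\langle D_{t+1}\rangle_{t+1}$ cancel. The total coefficient of $\mathbb E[\langle G^0_{t+1}\rangle_{t+1}\mid X_t=0]$ is $\Delta-(1-p)=-(1-q)\le-\eta(1-p)$. The $G^1$ term of (9) is nonpositive. So the $G$ terms together are at most $-\eta\,\mathbb E\langle G^{X_t}_{t+1}\rangle_{t+1}$, and (4) yields
$$\Psi_t-\Psi_{t+1}\le\Delta\,\mathbb E[\langle C_t\rangle_t\mid X_t=0]-\tfrac14\gamma\eta^2d_{t+1}^2 . \tag{10}$$

**The remaining term.** The operator $C_t$ anticommutes with $O=1-2P$, so $C_t=PC_t+C_tP$. Thus $|\langle C_t\rangle_t|\le2\|P\psi_t\|\|C_t\psi_t\|$. On $X_t=0$, equations (8) and (3) give
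$$\|C_t\psi_t\|\le\|D_t\psi_t\|+\tfrac32\|D_{t+1}\psi_{t+1}\| .$$
As $\mathbb P(X_t=0)\ge\eta$, Cauchy–Schwarz gives
$$\mathbb E[\langle C_t\rangle_t\mid X_t=0]\le\eta^{-1}m_t(2d_t+3d_{t+1}).$$

Put $Q=\sum_{t\le T}m_t^2$ and $d^2=\sum_{t\le T+1}d_t^2$. Summing (10) and using (5) and (6),
$$\frac1{\mathbb E_q\langle Y^{-1}\rangle_{T+1}}-\mathbb E_p\langle Y\rangle_{T+1}\le\frac{5\Delta}\eta\sqrt Q\,d-\frac{\gamma\eta^2}4d^2\le\frac{25\Delta^2Q}{\gamma\eta^4}.\qquad\square$$

*Proof of Theorem 1.* Fix $i\ge2$. Let $\Pi$ project onto the output $i$, and take $Y=1+\beta\Pi$ with $\beta=1-2\delta$. The other arms have the same law under $\mathbf p^0$ and $\mathbf p^i$. We average Proposition 1 over their rewards, using convexity of $1/x$.

By correctness, the expectation of $Y$ under $\mathbf p^0$ is at most $1+\delta\beta$. The expectation of $Y^{-1}$ under $\mathbf p^i$ is at most $(1+\delta\beta)/(1+\beta)$. With $Q_i=\sum_t\mathbb E_{\mathbf p^0}\|P_i\psi_t\|^2$ we get
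$$\frac{25\Delta_i^2Q_i}{\gamma\eta^4}\ge\frac{1+\beta}{1+\delta\beta}-(1+\delta\beta)=\frac{\beta^2(1-\delta^2)}{1+\delta\beta}\ge\frac{\beta^2}2 .$$
The theorem follows from $\sum_iQ_i\le T$. $\square$

## C Proof of Proposition 2

All implied constants in this appendix are absolute. For a large constant $C_1$ put
$$K=\big\lceil C_1\max\{h^2B,\ B^{1/3},\ B/n^2\}\big\rceil,\qquad M=\lceil16\sqrt{BK}\rceil,\qquad\ell=8M/K .$$
Then $M=O(hB+B^{2/3}+B/n)$, $\ell=O(B^{1/3})$ and $\ell\le K/4$.

**The algorithm.** The memory consists of $n$ qubits with basis $|S\rangle$, $S\subseteq\{1,\dots,n\}$. Define an isometry from the memory to pointer and memory by
$$J|S\rangle=\frac1{\sqrt K}\sum_{j\in S}|j\rangle|S\setminus j\rangle+\sqrt{1-|S|/K}\;|\mathrm{idle}\rangle|S\rangle$$
for $|S|\le K$, and by $J|S\rangle=|\mathrm{idle}\rangle|S\rangle$ otherwise. Regard a pointer ket as the map that appends it, and set
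$$\mathcal D=1+(|\mathrm{out}\rangle-J)J^\dagger,\qquad V=\mathcal D\,Z'RZ\,\frac{|\mathrm{in}\rangle+J}{\sqrt2}.$$
The map $\mathcal D$ is isometric on vectors with no $|\mathrm{out}\rangle$ component. Hence $V$ is an isometry that uses one round. Note that $\mathcal DJ=|\mathrm{out}\rangle$ and $J^\dagger\mathcal D=0$.

Start from $|\emptyset\rangle$ and choose $t$ uniformly from $\{0,\dots,M-1\}$. Apply $V$ a total of $t$ times, discarding the pointer each time. Measure the memory. Output the resulting set if it has at most $\ell+1$ elements, and the empty list otherwise.

**The ordinary arms are classical.** Fix $j\ne i$. Let $\Gamma$ be the Pauli phase flip on memory qubit $j$, and let $\Gamma'$ negate the pointer state $|j\rangle$. Negating both $Z_j$ and $Z_j'$ replaces $V$ by $\Gamma'\Gamma V\Gamma$.

A pair of mean-zero signs has the same law as its negative. So the averaged channel on the memory commutes with conjugation by $\Gamma$, and the state stays diagonal in qubit $j$. We may therefore measure all qubits other than $i$ after each round without changing the output distribution.

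**One round.** Let $F=\{j:Z_j\ne Z_j'\}$. For $|S|\le K$, direct calculation gives
$$\sqrt2\,V|S\rangle=\mathcal D\big(J|S\rangle+\zeta_S\big)=|\mathrm{out}\rangle|S\rangle+\mathcal D\zeta_S,$$
where
$$\zeta_S=Z'|u\rangle|S\rangle-\frac2{\sqrt K}\sum_{j\in S\cap F}|j\rangle|S\setminus j\rangle+\frac\alpha{\sqrt{nK}}\,Z'|r\rangle\sum_{j\in S}Z_j|S\setminus j\rangle. \tag{11}$$

Let $\Sigma$ be the bit flip on memory qubit $i$. For $i\notin S'$ and $|S'|\le K/2$,
$$(J\Sigma-\Sigma J)|S'\rangle=K^{-1/2}|i\rangle|S'\rangle+O(1/K)\,|\mathrm{idle}\rangle|S'\cup i\rangle . \tag{12}$$
Since $(J\Sigma-\Sigma J)\Sigma=-\Sigma(J\Sigma-\Sigma J)$, the operator $J\Sigma-\Sigma J$ has norm $O(K^{-1/2})$ on the span of all sets of size at most $K/2$.

Now fix $S$ with $i\notin S$ and $|S|\le K/4$. Define the real vectors
$$f=V|S\rangle,\qquad f'=V|S\cup i\rangle,\qquad e=f'-\Sigma f,$$
and put $s=\alpha\,\mathbb EZ_i/(4\sqrt{nK})$. Then $s\ge1/(4\sqrt{BK})$, so $Ms\ge4$.

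**Lemma 1 (signal).** $s\le\mathbb E\langle f,\Sigma f\rangle\le8s$.

*Proof.* By (11), $J|S\rangle+\zeta_S=\xi+Z_i'|i\rangle g$, where
$$g=\frac\alpha{\sqrt n}\Big(|S\rangle-\frac\alpha{\sqrt{nK}}\sum_{j\in S}Z_j|S\setminus j\rangle\Big)=\frac\alpha{\sqrt n}\big(|S\rangle+O(n^{-1/2})\big).$$
In $\xi$ the label $i$ occurs in neither register, and $\|\xi\|\le\sqrt2$. Neither $\xi$ nor $g$ depends on $(Z_i,Z_i')$.

The map $\mathcal D$ preserves the total number of occurrences of $i$ in the two registers, while $\Sigma$ changes it by one. Hence
$$\langle f,\Sigma f\rangle=Z_i'\,\big\langle\mathcal D\xi,\ \Sigma\mathcal D|i\rangle g\big\rangle .$$
From $J^\dagger|i\rangle g=K^{-1/2}\Sigma g$ and (12),
$$\Sigma\mathcal D|i\rangle g=K^{-1/2}\big(|\mathrm{out}\rangle g-Jg+O(\|g\|/K)\big)+(\text{terms with pointer }|i\rangle).$$
The vector $\mathcal D\xi$ is orthogonal to $Jg$ and to the terms with pointer $|i\rangle$. Its $|\mathrm{out}\rangle$ component is $J^\dagger\xi$. By (11),
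$$\langle J^\dagger\xi,|S\rangle\rangle=1-2|S\cap F|/K+O(n^{-1/2}).$$
Therefore
$$\langle f,\Sigma f\rangle=Z_i'\,\frac\alpha{\sqrt{nK}}\Big(1-\frac{2|S\cap F|}K+O(n^{-1/2}+K^{-1})\Big).$$
The bracket does not depend on the signs of arm $i$. It lies in $[1/4,2]$ when $n_0$ and $C_1$ are large. $\square$

**Lemma 2 (loss of coherence).** $\mathbb E\|e\|^2\le s/8$.

*Proof.* The terms $|\mathrm{out}\rangle|S\cup i\rangle$ cancel in $e$, which leaves
$$\sqrt2\,e=\mathcal D(\zeta_{S\cup i}-\Sigma\zeta_S)+(|\mathrm{out}\rangle-J)(J^\dagger\Sigma-\Sigma J^\dagger)\zeta_S-(J\Sigma-\Sigma J)J^\dagger\zeta_S .$$

In the first term, only the summands with $j=i$ in (11) survive. Its expected squared norm is $O(h/K+1/(nK))$.

For the second term, note that $\zeta_S$ has no $|\mathrm{idle}\rangle$ component. So only its component with pointer $|i\rangle$ contributes, and $\|(J^\dagger\Sigma-\Sigma J^\dagger)\zeta_S\|=K^{-1/2}\|g\|$. The squared norm of the second term is thus $O(1/(nK))$.

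For the third term, $J^\dagger$ maps the three parts of (11) to vectors of norm at most $K^{-1/2}$, $2|S\cap F|/K$ and $n^{-1/2}$. Hence $\mathbb E\|J^\dagger\zeta_S\|^2=O(1/K+h+1/n)$. The norm bound after (12) gives a further factor $O(1/K)$.

Altogether,
$$\mathbb E\|e\|^2=O\Big(\frac hK+\frac1{K^2}+\frac1{nK}\Big)=O\Big(\frac1{\sqrt{C_1BK}}\Big),$$
which is at most $s/8$ for large $C_1$. $\square$

**Lemma 3 (growth).** *Starting from any state in the span of $|S\rangle$ and $|S\cup i\rangle$, one round increases the number of elements other than $i$ by at most one, and does so with probability at most $2/K$.*

*Proof.* Before $\mathcal D$ is applied, the memory holds subsets of $S\cup i$. Within $\mathcal D$, only $J^\dagger$ can add an element, and it adds at most one. An increase requires a pointer $j\notin S\cup i$. On these components $J^\dagger$ has norm at most $K^{-1/2}$, because different $j$ have orthogonal images. Finally, $|\mathrm{out}\rangle-J$ has norm $\sqrt2$. $\square$

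**Conclusion.** Since $f$ and $f'$ are orthonormal,
$$\langle f',\Sigma f\rangle=1-\tfrac12\|e\|^2,\qquad\langle f',\Sigma f'\rangle=-\langle f,\Sigma f\rangle+\langle e,\Sigma e\rangle .$$
So in the basis $|S\rangle,|S\cup i\rangle$, the compression of $V^\dagger\Sigma V$ is within $2\|e\|^2$ in norm of
$$\Sigma+\langle f,\Sigma f\rangle\operatorname{diag}(1,-1). \tag{13}$$

Let $S_t$ be the measured set of ordinary arms after $t$ rounds. Conditionally on $S_0,\dots,S_t$, let $x_t$ be the expectation of $\Sigma$, and let $y_t$ be the probability that qubit $i$ is 1. Let $\tau$ be the first time with $|S_t|>\ell$. Lemma 3 and Markov's inequality give $\mathbb P(\tau<M)\le1/4$.

For $t<\tau$, equation (13) and Lemmas 1 and 2 give
$$\mathbb E[x_{t+1}\mid S_0,\dots,S_t]-x_t\ge\tfrac34s-16s\,y_t .$$
Sum this over $t<\min(\tau,M)$, using $x_0=0$ and $x_t\le1$:
$$1\ge\tfrac9{16}Ms-16s\sum_{t<M}\mathbb E[y_t\mathbf 1_{t<\tau}] .$$
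As $Ms\ge4$, the success probability is at least
$$\frac1M\sum_{t<M}\mathbb E[y_t\mathbf 1_{t<\tau}]\ge\frac5{256}>\frac1{60}.\qquad\square$$

## D Proofs of Theorems 2 and 3

**Centring the signs.** Two consecutive calls give one round with $\alpha=1$. Let $p_j$ be the known base mean of arm $j$. Independently for every arm and round, toss a fair coin.

- On heads, use $(Z_j,Z_j')=(2X_t^j-1,\ 2X_{t+1}^j-1)$.
- On tails, let $Z_j=Z_j'$ be a private random sign of mean $1-2p_j$.

By phase kickback, each of $Z$ and $Z'$ costs one call. If the true mean is $p_j+\varepsilon$, both signs have mean $\varepsilon$. We can pad any set of arms with fictitious arms that have private fair signs $Z_j=Z_j'$.

*Proof of Theorem 3.* Use each pair of calls as a round. Then $h=0$ and $\theta=\Delta$. A constant number of runs of Proposition 2 gives a list of $O(B^{1/3})$ arms, where $B=O(N/\Delta^2)$, that contains the best arm with probability $5/6$. Median elimination on this list, with one pull per pair of calls, finds it with probability $5/6$.

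The total cost is $O(B^{2/3}+B^{1/3}\Delta^{-2})$. This is $O((N/\Delta^2)^{2/3})$ because $N\ge\Delta^{-4}$. $\square$

*Proof of Theorem 2.* Write $\Delta=\Delta_2$, and let $O_*$ hide constants depending on $\delta,\gamma,\Delta$. We may assume that $N$ is large in terms of these, since otherwise we can estimate every mean directly. Put $L=\lceil3\gamma^{-1}\ln N\rceil$.

For each of the $O_*(1)$ values $\theta=2^l\Delta\le1$ with $l\ge0$, consider the arms $I_\theta=\{i\ge2:\theta\le\Delta_i<2\theta\}$. Split them into $L$ groups, each padded to size $n=\lceil|I_\theta|/L\rceil+n_0$. Run Proposition 2 with $h=\gamma$ on every group. Serve the groups cyclically, two calls at a time, and make idle calls for groups that have finished. This costs
$$2L\cdot O\big(\gamma n\theta^{-2}+(n\theta^{-2})^{2/3}+\theta^{-2}\big)=O\Big(\gamma\sum_{i\in I_\theta}\Delta_i^{-2}\Big)+O_*(N^{2/3}\log N)$$
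calls. Repeat this $\lceil60\ln(3/\delta)\rceil$ times for every $\theta$.

The lists contain $O_*(N^{1/3}\log N)$ arms in total. Estimate the mean of each listed arm from $O_*(\log N)$ pulls, each preceded by $L$ idle calls. This costs $O_*(N^{1/3}\log^3N)$. Output a listed arm whose estimate exceeds $p_0-\Delta/2$, or arm 1 if there is none. The number of calls is as claimed, and in particular $T=O_*(N)$.

Successive visits to an arm are separated by at least $L$ transitions. After $L$ transitions, its chain is within total variation distance $(1-\gamma)^L\le N^{-3}$ of stationarity, whatever its history. Treating all visits as independent and stationary therefore changes the error probability by at most $NT\cdot N^{-3}\le\delta/3$.

With independent visits, an arm $i\ge2$ of mean $p_0$ is missing from the lists with probability at most $\delta/3$. By Hoeffding's inequality, all estimates are within $\Delta/3$ except with probability $\delta/3$. Outside these events the output is correct. $\square$

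## E Proof of Theorem 4

Constants in this appendix depend on $k,\mu,\nu$. Median elimination, applied to the indicator of a block that is more likely under $\nu$ than under $\mu$, always gives the upper bound $O(N)$.

### E.1 Balanced pairs

Pad the algorithm with idle calls to a whole number of blocks. Consider the run in which *every* arm has law $\mu$, and let $Q_i=\sum_t\mathbb E\|P_i\psi_t\|^2$ in this run. All but at most two arms are output with probability at most $1/3$. We show that $Q_i=\Omega(1)$ for each such arm $i$, which implies $T=\Omega(N)$.

Condition on the other arms. Let $\phi_b$ and $w_b$ be the *averages of the state vector* after $b$ blocks, when arm $i$ has law $\mu$ and $\nu$ respectively. Let $q_b$ be the conditional contribution of block $b$ to $Q_i$.

Fix a block $b$ and abbreviate $\phi=\phi_{b-1}$ and $w=w_{b-1}$. For $u\in\{0,1\}^t$, let $V(u)$ be the evolution from the start of the block through its $t$-th call when arm $i$ has rewards $u$. Thus $V(ux)=O^xU_{t+1}V(u)$ for suitable unitaries $U_1,\dots,U_k$. Writing $x$ for a random block, we have $\phi_b=\mathbb E_\mu V(x)\phi$ and $w_b=\mathbb E_\nu V(x)w$. Put
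$$\varepsilon_b^2=\mathbb E_\nu\|V(x)w-w_b\|^2=\|w_{b-1}\|^2-\|w_b\|^2 ,$$
so that $\sum_b\varepsilon_b^2\le1$.

**Equivalent prefixes give close states.** We claim that $u\sim u'$ implies $\|V(u)w-V(u')w\|=O(\varepsilon_b)$. For (F1) this follows from the definition of $\varepsilon_b$. Rules (F2) and (F3) apply the same unitary to both vectors, so they preserve the distance. Transitivity uses the triangle inequality. Each equivalence has a finite derivation that depends only on $\operatorname{supp}\nu$, which proves the claim.

Since the pair is balanced, we conclude that
$$\|(\mathbb E_\nu-\mathbb E_\mu)V(x_{\le t})w\|=O(\varepsilon_b)\qquad(0\le t\le k). \tag{14}$$

**Comparison with zero rewards.** Let $\varphi_t=V(0^t)\phi$. The hybrid argument [13], run along either trajectory, gives
$$\|V(x_{\le t})\phi-\varphi_t\|\le2\min\Big\{\sum_{a\le t}\|PV(x_{\le a})\phi\|,\ \sum_{a\le t}\|P\varphi_a\|\Big\}.$$
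By Jensen's inequality and independence of the blocks, $\mathbb E_\mu\sum_a\|PV(x_{\le a})\phi\|^2\le q_b$. Using the first bound and then the second, we get for all $t$ and $x$
$$\|P\varphi_t\|=O(\sqrt{q_b}),\qquad\|V(x)\phi-\varphi_k\|=O(\sqrt{q_b}). \tag{15}$$

**Change of the overlap.** Since $\langle w,\phi\rangle=\mathbb E_\mu\langle V(x)w,V(x)\phi\rangle$,
$$\langle w_b,\phi_b\rangle-\langle w,\phi\rangle=(\mathbb E_\nu-\mathbb E_\mu)\langle V(x)w,\varphi_k\rangle+\mathbb E_\mu\langle w_b-V(x)w,\ V(x)\phi-\varphi_k\rangle .$$
The last term is $O(\varepsilon_b\sqrt{q_b})$ by (15) and $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$.

For the first term, note that $V(x_{\le t})w-U_tV(x_{<t})w$ lies in the range of $P$. Telescoping gives
$$\langle V(x)w,\varphi_k\rangle=\langle w,\phi\rangle+\sum_{t=1}^k\big\langle V(x_{\le t})w-U_tV(x_{<t})w,\ P\varphi_t\big\rangle .$$
By (14) and (15), the first term is also $O(\varepsilon_b\sqrt{q_b})$.

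Now sum over the blocks, apply Cauchy–Schwarz, and average over the other arms. The final vectors satisfy
$$\mathbb E|\langle w_{\rm fin},\phi_{\rm fin}\rangle|\ge1-O(\sqrt{Q_i}).$$
Let $a\ge2/3$ and $a'\le1/3$ be the probabilities of the output $i$ when arm $i$ has law $\nu$ and $\mu$. Split the inner product along the projector for this output. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E|\langle w_{\rm fin},\phi_{\rm fin}\rangle|\le\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\tfrac{2\sqrt2}3 .$$
Hence $Q_i=\Omega(1)$. $\square$

### E.2 Unbalanced pairs

Choose a length $t$ and a class $c$ of $t$-bit prefixes with $\theta=\nu(c)-\mu(c)>0$. We turn each block into one round.

**Computing the class.** Let $\mathcal V$ be the set of classes of length $k$. By (F2), the map $[u]\mapsto[u0\cdots0]$ embeds the classes of each length in $\mathcal V$. By (F3), $[ux]\mapsto[u\bar x]$ is a well-defined involution on the classes of length $a$. Extend it by the identity to an involution $\pi_a$ of $\mathcal V$.

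Starting from $v_0=[0^k]$ and applying $\pi_1^{x_1},\dots,\pi_a^{x_a}$ in this order produces $[x_{\le a}]$. By (F1) and the support condition, every block that can occur leads to the same final class $v_*$.

Enlarge the pointer to contain states $|j,v\rangle$ with $v\in\mathcal V$, and identify $|j\rangle$ with $|j,v_0\rangle$. By phase kickback, the $a$-th call of a block applies $\pi_a$ to $v$ exactly when arm $j$ has reward 1. Let $W_1$ be the unitary made of the first $t$ such steps. Let $W_2$ consist of the remaining steps, followed by the exchange of $v_*$ and $v_0$. Both fix the four special pointer states, and $W_2W_1|j\rangle=|j\rangle$ for all $j$.

**The round.** For each arm and block, draw a private function $\sigma_j:\mathcal V\to\{\pm1\}$. With probability $1/2$ it is $+1$ at $c$ and $-1$ elsewhere. Otherwise it is a constant random sign of mean $1-2\mu(c)$. If $x^j$ is the block of arm $j$, then $Z_j=\sigma_j([x^j_{\le t}])$ has mean $0$ under $\mu$ and mean $\theta$ under $\nu$.

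Between $W_1$ and $W_2$, apply the reflection that exchanges $|\mathrm{in}\rangle$ with
$$|\chi\rangle=(N|\mathcal V|)^{-1/2}\sum_{j,v}\sigma_j(v)|j,v\rangle .$$
With $\alpha=|\mathcal V|^{-1/2}$ we have
$$W_1^\dagger|\chi\rangle=\frac\alpha{\sqrt N}\sum_jZ_j|j\rangle+\sqrt{1-\alpha^2}\,|\chi^\perp\rangle,$$
where $|\chi^\perp\rangle$ is a unit vector orthogonal to all $|j\rangle$ and to the special states.

On the inputs used in Appendix C, the block therefore acts as $ZRZ$, with $W_2W_1|\chi^\perp\rangle$ in place of $|\mathrm{lost}\rangle$. The map $\mathcal D$ leaves this component unchanged and the pointer is then discarded. So the channel on the memory is exactly that of a round.

Proposition 2 now applies with $h=0$ and constant $\alpha,\theta$. A constant number of runs uses $O(N^{2/3})$ calls. It yields $O(N^{1/3})$ candidates that include the exceptional arm with probability $5/6$. Median elimination on the candidates then finds it with probability $5/6$, using $O(N^{1/3})$ further calls. $\square$
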